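# Uniform Estimation of Convex Sets under Product Distributions with Nearly Linear Sample Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many samples are needed to estimate simultaneously the probabilities of all convex subsets of $\mathbb R^d$ under an unknown product distribution. Although this class has infinite VC dimension, $O(d^2/\epsilon^2)$ samples are known to suffice, while the known lower bounds are linear in $d$. We close this gap, up to logarithmic factors, for all product distributions of bounded precision. On any grid with $N$ equally spaced points per axis, the product of the empirical marginals needs only $d\,\mathrm{polylog}(dN)/\epsilon^2$ samples. A similar bound holds for marginals with bounded density and variance, including all log-concave ones. The proof rests on a new inequality showing that the probability of a convex set, conditioned on one coordinate, cannot oscillate rapidly in many coordinates at once. We deduce generalization bounds for arbitrary families of quasi-convex losses and an extension to mixtures of product distributions.

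## I. Introduction

Uniform laws of large numbers allow a learner to search a large class of hypotheses with a single dataset. Without assumptions on the distribution, they are governed by the VC dimension [1]. Convex sets are the classical example beyond this theory. Even under the uniform distribution on the cube, the empirical measure of $n$ points errs on some convex set by at least $c_d\,n^{-2/(d+1)}$ [2].

A better estimator is available when the $d$ coordinates are independent, namely the *product of the empirical marginals*. Cai and Daskalakis [3] showed that it estimates all convex sets with a sample size quadratic in $d$. Related guarantees appear in [4]. Recently, Holzman, Moran and Shlimovich [5] characterized uniform estimability in product spaces by the *linear VC dimension*, the largest size of a shattered subset of an axis-parallel line. They asked for the optimal dependence on $d$, and which structure beyond the linear VC dimension controls it. Convex sets are their leading example. For this class, their bounds leave the dependence anywhere between $d$ and $d^2$.

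Two questions therefore arise: (i) does convexity help beyond the fact that sections along lines are intervals? and (ii) if so, is a new estimator needed to benefit from it?

The quadratic bounds replace one marginal at a time and add the $d$ resulting errors. Guo, Huang, Tang and Zhang [6] obtained a nearly linear dependence on $d$ in two situations. The first requires monotonicity, which convex sets lack. In the second, each marginal has $N$ support points and the distribution is learned in total variation. On a grid $[N]^d$, these results give a sample size of order $\min\{d^2,dN\}/\epsilon^2$ for convex sets.

In this paper we perturb all marginals together, one resolution at a time, and use convexity along directions that involve many coordinates.

**Contributions.** Our results are the following.

- **Nearly linear sample complexity.** The product of the empirical marginals estimates all convex sets from $\tilde O(\Lambda^4d/\epsilon^2)$ samples (Theorem 3). Here $\Lambda$ is a logarithmic measure of the precision of the marginals: $\Lambda\le\lceil\log_2N\rceil$ on a grid, and $\Lambda=O(\log 2d)$ for log-concave marginals. Every estimator needs $\Omega(d/\epsilon^2)$ samples (Theorem 4). The rate is thus determined up to logarithmic factors whenever $\Lambda$ is polylogarithmic. We do not know whether the dependence on $\Lambda$ can be removed.
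- **An oscillation inequality.** When each coordinate takes $2m$ values of comparable probability, the conditional probabilities of a convex set vary by $\tilde O(\Lambda^2\sqrt{dm})$ in total over all coordinates and consecutive pairs of values (Theorem 5).
- **Learning guarantees.** We obtain generalization bounds for all quasi-convex losses, regardless of the size of the model. For mixtures of $k$ product distributions we obtain a sample size nearly linear in $kd$.

The boundary of convex sets has been studied under specific measures, by Ball [7] and Nazarov [8] for the Gaussian and by Black, Blais and Harms [9] for the ternary cube. The idea of controlling it through fluctuations of partial sums along random paths appears in [9]. Our measures have no symmetry and no regular spacing, which calls for a different path and a different way of counting.

**Notations.** We write $[n]=\{1,\ldots,n\}$, $x_+=\max(x,0)$, and $e_i$ for the standard basis vectors. The letters $c,C$ denote positive universal constants that may change between lines. The notation $\tilde O$ hides powers of $\log d$, $\log k$ and $\log(1/\delta)$. All sets and losses are Borel.

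## II. Problem setup

**Data.** The input $X\in\mathbb R^d$ has an unknown distribution $P=P_1\otimes\cdots\otimes P_d$. We denote the quantile function of $P_i$ by $q_i$.

**Estimator.** The training dataset consists of $n$ i.i.d. copies of $X$. Let $\hat P_i$ be the empirical distribution of their $i$-th coordinates, and let $\hat P=\hat P_1\otimes\cdots\otimes\hat P_d$.

**Error.** We measure accuracy by
$$\|\hat P-P\|_{\rm cvx}=\sup_{K\subseteq\mathbb R^d\text{ convex}}|\hat P(K)-P(K)|.$$

**Precision.** The bounds depend on the number of scales on which the quantiles are spaced.

**Definition 1 (Depth).** A list $p_1\le\cdots\le p_N$ has *depth at most* $\Lambda$ if at most $\Lambda$ of its spacings $p_{j+1}-p_j$ lie in the open interval $\big(0,\,2^{-\Lambda}(p_{N-1}-p_2)\big)$.

**Assumption 2.** There is an integer $\Lambda\ge1$ such that, for every $i\in[d]$, every power of two $N\in[2,2d]$ and every $\theta\in(0,1)$, the list $\big(q_i((j-\theta)/N)\big)_{j\in[N]}$ has depth at most $\Lambda$.

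The assumption is unaffected by shifting or rescaling individual coordinates. It holds in the following cases.

**i.** If $P_i$ is any distribution on an arithmetic progression with at most $2^b$ points, one can take $\Lambda=b$.

**ii.** If $P_i$ has density at most $A$ and variance $\sigma^2$, all spacings are at least $1/(AN)$. Chebyshev's inequality gives $p_{N-1}-p_2\le2\sigma\sqrt N$. Hence one can take $\Lambda=O(\log(2+A\sigma d))$. For a log-concave density, the product of its supremum and $\sigma$ is bounded by a universal constant.

## III. Uniform bounds for convex sets

### A. Upper and lower bounds

The following result is proved in Section V.

**Theorem 3.** *Suppose Assumption 2 holds. For every $n\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\|\hat P-P\|_{\rm cvx}\le C\Lambda^2\log^4(2d)\sqrt{\frac{d\log(2d/\delta)}{n}}.\tag{1}$$

The estimator does not need to know $\Lambda$. On $[N]^d$, the bound replaces the factor $\min\{d,N\}$ in the earlier sample sizes by $\mathrm{polylog}(dN)$. We have not optimized the logarithmic factors.

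The matching lower bound follows from the standard Fano argument for Bernoulli products. We include it in Section VIII for completeness.

**Theorem 4.** *Let $d\ge16$ and $\epsilon\le1/192$. Suppose an estimator has error at most $\epsilon$ on all convex sets with probability at least $3/4$, for every product distribution on $\{-1,1\}^d$. Then it uses at least $cd/\epsilon^2$ samples.*

### B. An oscillation inequality

Theorem 3 reduces to a deterministic statement about finite distributions. Each coordinate has $2m$ *sites*, and site $j$ of coordinate $i$ has *location* $p_i(j)$, where $p_i(1)\le\cdots\le p_i(2m)$. Given a product distribution $Q$ on $[2m]^d$, we draw $\omega\sim Q$ and set $X_i=p_i(\omega_i)$. We abbreviate $Q(X\in K)$ to $Q(K)$.

**Theorem 5.** *Let $m\le d$. Suppose that each list $p_i$ has depth at most $\Lambda$, and that $Q_i(j)\in[\frac1{4m},\frac3{4m}]$ for all $i,j$. For a convex set $K$, define*
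$$D_{i,b}=Q(X\in K\mid\omega_i=2b-1)-Q(X\in K\mid\omega_i=2b).$$
*Then*
$$\sum_{i=1}^d\sum_{b=1}^m|D_{i,b}|\le C\Lambda^2\log^3(2d)\sqrt{dm}.\tag{2}$$

There are two elementary bounds on this sum. The interval property of sections gives $2d$, and independence alone gives $Cm\sqrt d$. Sampling errors at resolution $m$ have size $(mn)^{-1/2}$. Thus the order $\sqrt{dm}$ is exactly what makes every resolution contribute $\sqrt{d/n}$.

**Sketch of proof of Theorem 5.** The details are in Sections VI and VII.

*Step 1 (Blocks).* We split the pairs of sites into a few blocks. In a block of $B$ pairs, the gaps are comparable and there are distant sites on both sides.

*Step 2 (A finite perturbation).* The contribution of a family of blocks is controlled by the derivative of $Q(K)$ as mass moves within the pairs. By a polynomial inequality, it suffices to show that a random displacement $\Delta$ across the gaps brings a point into $K$ with probability $O(B^{-1/2})$.

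*Step 3 (An exchangeable copy).* The distance to $K$ in the direction $-\Delta$ is a convex function, but its gradient depends on $\Delta$. We introduce an exchangeable copy $\Delta'$. Whenever the copy reaches $K$ first, the gradient has inner product at least one with $\Delta'$.

*Step 4 (A sweep).* We slide some coordinates of $\Delta'$, one after another, to the distant sites. The truncated future minimum of the distance can increase only by a constant along this path. On the other hand, each step can be reached from about $B$ starting sites. Comparing these two facts gives the required bound.

## IV. Consequences for learning

### A. Quasi-convex losses

Consider a loss $\ell(x,w)\in[0,1]$, where $w$ ranges over an arbitrary set. Let $\mathcal L(w)=\mathbb E_P[\ell(X,w)]$ and $\hat{\mathcal L}(w)=\mathbb E_{\hat P}[\ell(X,w)]$.

**Corollary 6.** *Suppose Assumption 2 holds and each $\ell(\cdot,w)$ is quasi-convex or quasi-concave. With probability at least $1-\delta$, the quantity $\sup_w|\mathcal L(w)-\hat{\mathcal L}(w)|$ is at most the right-hand side of (1).*

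*Proof.* We have $\mathcal L(w)=\int_0^1P(\ell(X,w)>t)\,dt$, and likewise for $\hat P$. Each of these events is convex or has a convex complement. $\square$

For example, this covers the violation probability of any number of constraints that are convex in the data, with arbitrary dependence on $w$.

### B. Mixtures of product distributions

The next result combines Theorem 3 with the enumeration of latent labels used in [10] and minimum-distance selection [11].

**Corollary 7.** *Let $P$ be a mixture of $k$ product distributions, each satisfying Assumption 2. There is an estimator with error at most $\epsilon$ on all convex sets, with probability at least $1-\delta$, that uses $\tilde O(\Lambda^4kd/\epsilon^4)$ samples.*

*Proof.* Draw $n_0$ samples. Each of their $k^{n_0}$ labelings defines a candidate: the mixture of the product empirical measures of its groups, weighted by the group sizes.

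Consider the true labeling, with group sizes $n_j$. Apply Theorem 3 conditionally on the labels. With probability at least $1-\delta/3$, every nonempty group has error at most $\sqrt{H/n_j}$, where $H=\tilde O(\Lambda^4d)$. The weighted sum of these errors is at most $\sqrt{kH/n_0}$. By the bounded-difference inequality, with probability at least $1-\delta/3$ the weights have $\ell_1$ error at most $\sqrt{k/n_0}+\sqrt{2\log(3/\delta)/n_0}$. Hence, for $n_0=\tilde O(kH/\epsilon^2)$, some candidate is within $\epsilon$ of $P$.

For each pair of candidates, fix a convex set attaining their distance. With probability at least $1-\delta/3$, a further $O((n_0\log k+\log(2/\delta))/\epsilon^2)$ samples estimate all these sets within $\epsilon$. Select the candidate whose largest deviation from these estimates is smallest. This deviation is at most $2\epsilon$, as it is for the good candidate. The two candidates are therefore within $4\epsilon$ of each other, and the total error is at most $5\epsilon$. Rescale $\epsilon$. $\square$

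## V. Proof of Theorem 3

We pass from $P$ to $\hat P$ through dyadic histograms of the quantile levels. Theorem 5 controls each refinement, and the interval property controls the remainder.

Write $X_i=q_i(U_i)$ with independent uniform $U_i$, and let $\nu_i$ be the empirical measure of the $n$ copies of $U_i$. For a convex set $K$, let $\tilde K=\{u:(q_i(u_i))_{i}\in K\}$. Its sections along axis-parallel lines are intervals.

Let $M$ be the power of two with $d<M\le2d$. Put $L=\log(16d^2/\delta)$ and $\eta=4\sqrt{L/n}$. We may assume $\eta\sqrt M\le1/2$, since otherwise (1) is trivial.

**A good event.** Fix $i$ and a dyadic interval $J$ with $|J|\ge1/M$. Let $n_J$ be the number of copies of $U_i$ in $J$. Since $n|J|\ge64L$, Bernstein's inequality gives $|n_J-n|J||\le2\sqrt{n|J|L}$, except with probability $2e^{-L}$.

Given $n_J$, the Dvoretzky–Kiefer–Wolfowitz inequality [12] bounds the error of the empirical distribution function within $J$ by $\sqrt{L/(2n_J)}$, except with probability $2e^{-L}$. There are at most $4d^2$ pairs $(i,J)$. Thus, with probability at least $1-\delta$, all of them satisfy
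$$\big|\nu_i(I)-|I|\big|\le\eta\sqrt{|J|}\qquad\text{for every interval }I\subseteq J.\tag{3}$$
We work on this event.

For a power of two $m\le M$, let $\nu_i^{(m)}$ agree with $\nu_i$ on the dyadic intervals of length $1/m$ and be uniform within each. Write $\nu^{(m)}=\bigotimes_i\nu_i^{(m)}$. Then $\nu^{(1)}(\tilde K)=P(K)$.

**Bounding the remainder.** An interval meets at most two cells of length $1/M$ only partially. By (3), its probabilities under $\nu_i$ and $\nu_i^{(M)}$ differ by at most $4\eta/\sqrt M$. Replacing one marginal at a time gives
$$|\hat P(K)-\nu^{(M)}(\tilde K)|\le4\eta d/\sqrt M\le4\eta\sqrt d.\tag{4}$$

**Bounding one refinement.** Let $m\le M/2$, and write $u_i=(\omega_i-\theta_i)/(2m)$ with $\omega_i\in[2m]$ and $\theta_i\in(0,1)$. Under both $\nu^{(m)}$ and $\nu^{(2m)}$, the offsets $\theta_i$ are uniform and independent of $\omega$. Condition on them, and give site $j$ the location $q_i((j-\theta_i)/(2m))$. These lists have depth at most $\Lambda$.

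By (3), both measures give every site a mass in $[\frac1{4m},\frac3{4m}]$. They differ by transferring a signed mass $\beta_{i,b}$ from site $2b$ to site $2b-1$, where $|\beta_{i,b}|\le\eta/\sqrt{2m}$.

Interpolate each marginal linearly. Along the resulting path of product measures, the derivative of the probability of $K$ is $\sum_{i,b}\beta_{i,b}D_{i,b}$, with $D_{i,b}$ computed under the current measure. Theorem 5 applies at every point of the path. Integrating, and averaging over the offsets, we obtain
$$|\nu^{(2m)}(\tilde K)-\nu^{(m)}(\tilde K)|\le C\eta\Lambda^2\log^3(2d)\sqrt d.$$
Summing over the $\log_2M$ refinements and adding (4) proves (1). $\square$

## VI. Proof of Theorem 5

We first state the estimate that uses convexity. It is proved in Section VII.

Set $a=\lceil2\log_2d\rceil+2$. For an integer $1\le B\le m$, define
$$\tau_B=\frac1{32}\sqrt{\frac m{Bd}},\qquad w_j=(1+1/B)^{-|j|}\quad(|j|\le aB).$$
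Note that $\tau_B\le1/(32\sqrt B)$ and $\sum_jw_j\le3B$.

**Lemma 8.** *Let $B\le m\le d$ and $0<\tau\le\tau_B$. Let $Q$ be a product distribution whose site masses lie in $[\frac1{8m},\frac1m]$. For each $i$ in a set $I\subseteq[d]$, suppose we are given source sites $s_{i,j}$ for $|j|\le aB$, a set $Z_i$ of $B$ target sites, numbers $L_i\ge\gamma_i>0$, and lengths $g_{i,j}\in[\gamma_i,2\gamma_i]$, such that*
$$p_i(s_{i,j+1})-p_i(s_{i,j})\ge\gamma_i,\qquad L_i\le p_i(z)-p_i(s_{i,j})\le4L_i\quad(z\in Z_i).\tag{5}$$
*Given $\omega\sim Q$, independently mark each coordinate with $\omega_i=s_{i,j}$ with probability*
$$\pi_{i,j}=\frac{\tau w_j}{m\,Q_i(s_{i,j})}.$$
*Let $\Delta$ be the sum of the vectors $g_{i,j}e_i$ over the marked coordinates. Then, for every convex set $K$,*
$$\mathbb P(X\notin K,\ X-\Delta\in K)\le C/\sqrt B.$$

**Classes of pairs.** Fix a coordinate $i$ and put $r=p_i(2m-1)-p_i(2)$. The *gap* of pair $b$ is $p_i(2b)-p_i(2b-1)$. Pairs of gap zero have $D_{i,b}=0$ and are discarded.

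Set aside, as *singletons*, the first pair, the last pair, and the at most $\Lambda$ pairs with gap in $(0,2^{-\Lambda}r)$. The remaining gaps lie in $[2^{-\Lambda}r,r]$. Divide these pairs into at most $2(\Lambda+1)$ classes, so that within a class the gaps lie in an interval $[\gamma,2\gamma]$ and the numbers $D_{i,b}$ have the same sign.

**Good groups.** Fix a class and list its pairs from left to right. For each power of two $B$, cut this list into consecutive groups of $aB$ pairs, possibly followed by one incomplete group. These partitions are nested.

Let $G_1,\ldots,G_N$ be the complete groups for a given $B$. Let $y_k$ be the leftmost location in $G_k$, and let $y_{N+1}$ be the rightmost location in $G_N$. The sites of $G_k$ lie in $[y_k,y_{k+1}]$, and the lengths $l_k=y_{k+1}-y_k$ lie in $[2^{-\Lambda}r,r]$.

If $N<\Lambda+2$, call all groups bad. Otherwise, the lengths cannot more than double $\Lambda+1$ times in succession. Hence there is $k_*\in[N-\Lambda-1,N-1]$ with $l_{k_*+1}\le2l_{k_*}$. Call $G_k$ *right-good* if
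$$2\le k\le k_*-2\qquad\text{and}\qquad y_{k+2}-y_{k-1}\le L:=y_{k_*+1}-y_{k+2}.$$
In that case $L\ge l_{k_*}\ge\gamma$. Moreover, every site of $G_{k_*+1}$ lies between $L$ and $4L$ to the right of every site of $G_{k-1}\cup G_k\cup G_{k+1}$.

If $2\le k\le k_*-2$ and $G_k$ is not right-good, the distance to $y_{k_*+1}$ more than halves from $y_{k-1}$ to $y_{k+2}$. This happens at most $\Lambda$ times in each residue class of $k$ modulo $3$.

Define *left-good* symmetrically. A group is *good* if it is both right-good and left-good. All other groups, including the incomplete one, are bad. We have shown that there are $O(\Lambda)$ bad groups for each $B$.

**Blocks.** Consider the good groups that are maximal under inclusion. Each has a bad parent, so there are $O(\Lambda)$ of them for each $B$. Split each into $a$ *blocks* of $B$ consecutive pairs. The pairs belonging to no good group lie in bad groups with $B=1$. There are $O(a\Lambda)$ of them, and we declare them singletons.

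After doing this for every class and every coordinate, we can arrange all blocks and singletons into $O(\Lambda^2\log^2(2d))$ families. Each family has at most one member per coordinate. It consists either of singletons, or of blocks with a common size $B$ and a common sign. It remains to show that each family contributes at most $C\log(2d)\sqrt{dm}$ to (2).

For a pair $b$ of coordinate $i$, define
$$\psi_{i,b}(\omega_i)=\frac{\mathbf 1\{\omega_i=2b-1\}}{Q_i(2b-1)}-\frac{\mathbf 1\{\omega_i=2b\}}{Q_i(2b)}.$$
These functions are centered and mutually orthogonal. They satisfy $\mathbb E\psi_{i,b}^2\le8m$ and $D_{i,b}=\mathbb E[\mathbf 1_K(X)\psi_{i,b}]$. By Cauchy–Schwarz, a family of singletons contributes at most $\sqrt{8dm}$.

**Bounding a family of blocks.** In each block, choose a pair as center. Let $b(i,j)$ be the pair of the same class lying $j$ places to the right of the center. For $|j|\le aB$, this pair lies in the same group or an adjacent one. On the block itself, $w_j\ge1/e$.

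For $t\in[-1,1]$, obtain the product measure $Q^t$ from $Q$ by moving mass $t\tau_Bw_j/m$ from the right site to the left site of each pair $b(i,j)$. All masses remain in $[\frac1{8m},\frac1m]$. Put $\phi(t)=Q^t(K)$.

Suppose $0<t-t'\le1$. Apply Lemma 8 to $Q^{t'}$ with $\tau=(t-t')\tau_B$. Take the right sites of the pairs $b(i,j)$ as sources, their gaps as lengths, and $B$ sites of $G_{k_*+1}$ as targets. Consecutive sources are separated by at least one gap, so (5) holds. Since $X-\Delta$ has the distribution of the locations under $Q^t$, we get $\phi(t)-\phi(t')\le C/\sqrt B$.

The reflected lemma, applied to $Q^t$ with the left sites as sources and the targets on the left, gives the reverse inequality. Therefore
$$\sup_{|t|\le1}|\phi(t)-\phi(0)|\le C/\sqrt B.\tag{6}$$

The density of $Q^t$ with respect to $Q$ is $\prod_i(1+t\Psi_i)$, where $\Psi_i=\frac{\tau_B}m\sum_jw_j\psi_{i,b(i,j)}$. We have
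$$\sum_i\mathbb E\Psi_i^2\le24\,d\,\tau_B^2B/m\le1/4.$$
Products of the $\Psi_i$ over distinct sets of coordinates are orthogonal. Hence the coefficient of $t^k$ in the polynomial $\phi$ is at most $2^{-k}$ in absolute value. Truncating at degree $k_0=\lceil\log_2(2d)\rceil$ thus changes $\phi$ by at most $1/(2d)\le B^{-1/2}$ on $[-1,1]$.

Bernstein's polynomial inequality states that $|h'(0)|\le k_0\sup_{[-1,1]}|h|$ for every polynomial $h$ of degree at most $k_0$. Together with (6), it yields
$$\frac{\tau_B}m\Big|\sum_{i,j}w_jD_{i,b(i,j)}\Big|=|\phi'(0)|\le\frac{C\log(2d)}{\sqrt B}.$$
All summands have the same sign, and $w_j\ge1/e$ on the blocks. The family therefore contributes at most
$$\frac{Cm\log(2d)}{\tau_B\sqrt B}\le C\log(2d)\sqrt{dm}.$$
Summing over the families proves (2). $\square$

## VII. Proof of Lemma 8

We define weights that measure lasting progress away from $K$. We bound their expected sum from below using an exchangeable copy of $\Delta$, and from above using a random path.

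**Preliminaries.** Replace $K$ by the convex hull of those possible values of $X$ and $X-\Delta$ that belong to $K$. This does not change the event of interest. We may therefore assume that $K$ is a nonempty polytope. For a vector $u$, define
$$\rho_u(y)=\min\{t\ge0:\ y-tu\in K\}\in[0,\infty].$$
This is a proper polyhedral convex function, so it has a subgradient wherever it is finite [13, Theorem 23.10]. Fix a choice $v(y,u)$ of subgradient at each such point.

Put $R_i=L_i/(4\gamma_i)\ge1/4$. Relabel the coordinates so that $I=[d']$ and $R_1\ge\cdots\ge R_{d'}$.

Call a source index $j$ *early* if $j<-(a-1)B$. The definition of the weights gives
$$w_j\le\frac1{2d^2}\ \ \text{if $j$ is early},\qquad\sum_{j'\le j}w_{j'}\ge\frac{Bw_j}e\ \ \text{otherwise}.\tag{7}$$
Also, $\pi_{i,j}\le8\tau w_j\le w_j/(4\sqrt B)$.

**An exchangeable copy.** Given $\omega$, color the coordinates independently. A coordinate at source $s_{i,j}$ is red with probability $\pi_{i,j}$, blue with probability $\pi_{i,j}$, and otherwise uncolored. Let $\Delta$ and $\Delta'$ be the displacements formed by the red and the blue coordinates. Define
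$$f(\omega)=\mathbf 1\{X\notin K\}\,\mathbb P\big(\rho_\Delta(X)\le1\mid\omega\big).$$
It suffices to prove that $\mathbb Ef\le C/\sqrt B$.

Fix $\omega$ with $X\notin K$. In each coordinate at a source, the red and blue indicators have correlation $-\pi_{i,j}/(1-\pi_{i,j})$, of absolute value at most $1/(3\sqrt B)$. Expand $\mathbf 1\{\rho_\Delta(X)\le1\}$ in the orthonormal product basis of the red indicators, and its blue counterpart likewise. Their inner product is the sum of the squared coefficients, each multiplied by a product of these correlations. As in Hoffman's eigenvalue bound, it follows that
$$\mathbb P\big(\rho_\Delta(X)\le1,\ \rho_{\Delta'}(X)\le1\mid\omega\big)\ge f^2-\frac f{3\sqrt B}.$$

Let $E$ be the event that $X\notin K$, that $\rho_{\Delta'}(X)\le\rho_\Delta(X)\le1$, and that no blue coordinate is at an early source. By exchangeability of the two colors and (7),
$$\mathbb P(E\mid\omega)\ge\frac12\Big(f^2-\frac f{3\sqrt B}\Big)-\frac1{8d}\ge\frac{f^2}4-\frac1B.\tag{8}$$

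On $E$, put $v=v(X,\Delta)$ and $t=\rho_{\Delta'}(X)>0$. Since $X-t\Delta'\in K$, the subgradient inequality gives $0\ge\rho_\Delta(X)-t\langle v,\Delta'\rangle$. Hence
$$\langle v,\Delta'\rangle\ge1\qquad\text{on }E.\tag{9}$$

**Long moves.** Independently for each blue coordinate $i$, at source $s_{i,j}$, choose $z_i$ uniformly from $Z_i$ and put
$$u_i=\frac{p_i(z_i)-p_i(s_{i,j})}{R_i}\in[4\gamma_i,16\gamma_i].$$
Declare $i$ *active* with probability $g_{i,j}/u_i\in[\frac1{16},\frac12]$. Let $\xi_i=u_i$ for active coordinates, and $\xi_i=0$ for all others.

Given $\omega$ and the colors, the $\xi_i$ are independent with means $\Delta'_i$. For a blue coordinate, $|\xi_i-\Delta_i'|\le16\gamma_i$ and $\operatorname{Var}\xi_i\ge\gamma_i^2/2$. Thus, on $E$, the variable $V=\langle v,\xi-\Delta'\rangle$ is conditionally centered and satisfies $\mathbb EV^4\le512(\mathbb EV^2)^2$. Unless $V=0$ identically, Cauchy–Schwarz and Hölder's inequality give
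$$\mathbb P(V\ge0)\ge\frac{(\mathbb E|V|)^2}{4\,\mathbb EV^2}\ge\frac{(\mathbb EV^2)^2}{4\,\mathbb EV^4}\ge c.$$
By (9), on $E$ we therefore have $\langle v,\xi\rangle\ge1$ with conditional probability at least $c$.

**Lower bound on the weights.** If $\rho_\Delta(X)\le1$, put $v=v(X,\Delta)$ and define
$$\lambda_i=\Big(\min_{i\le l\le d'}\sum_{k=i}^lv_k\xi_k\Big)_+.\tag{10}$$
Otherwise set $\lambda_i=0$. Only active coordinates can have $\lambda_i>0$.

Write $S_l=\sum_{k\le l}v_k\xi_k$, with $S_0=0$, and $M_i=\min_{l\ge i}S_l$. Then $\lambda_i=M_i-M_{i-1}$, so $\sum_i\lambda_i\ge S_{d'}=\langle v,\xi\rangle$.

Let $T$ be the sum of $\min(1,\lambda_i)$ over the coordinates that are not at early sources. We have shown that $T\ge1$ whenever $E$ holds and $\langle v,\xi\rangle\ge1$. By (8),
$$\mathbb E[T\mid\omega]\ge c\Big(\frac{f^2}4-\frac1B\Big).\tag{11}$$

**The sweep.** Starting from $X$, process the active coordinates in increasing order. Move coordinate $i$ through all the sources to the right of its initial site, one at a time, and finally to $z_i$. This produces a path $Y_0,Y_1,\ldots$. The vector $\Delta$ stays fixed, and red coordinates never move.

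Label a step $(i,j)$ if in it coordinate $i$ leaves source $s_{i,j}$. If this step starts at $Y_t$, define $\lambda_{i,j}$ by the rule (10), with $X$ replaced by $Y_t$ and $\xi_i$ replaced by $(p_i(z_i)-p_i(s_{i,j}))/R_i$. We claim that
$$\sum_{\text{steps }(i,j)}\min(1,\lambda_{i,j})\le32.\tag{12}$$

To see this, suppose that $\lambda=\lambda_{i,j}>0$ and write $v=v(Y_t,\Delta)$. Then $v_i>0$. At every later position in the move of coordinate $i$,
$$\langle v,Y_{t'}-Y_t\rangle\ge v_i\gamma_i\ge\lambda/16.$$
Once coordinate $l\ge i$ has been processed, this inner product equals $\sum_{k=i}^lR_kv_k\xi_k$, with the modified value of $\xi_i$. The $R_k$ are nonincreasing, and all partial sums in (10) are at least $\lambda$. Summation by parts therefore bounds it below by $R_i\lambda\ge\lambda/4$. All other later points lie on segments between such points. Consequently,
$$\rho_\Delta(Y_{t'})\ge\rho_\Delta(Y_t)+\lambda/16\qquad\text{for all }t'>t.$$

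Now $\Phi_t=\min\{2,\min_{t'\ge t}\rho_\Delta(Y_{t'})\}$ is nondecreasing and lies in $[0,2]$. Since $\rho_\Delta(Y_t)\le1$, it increases at this step by at least $\min(1,\lambda/16)$. This proves (12).

**A change of measure.** Fix $i$ and a non-early index $j$. The weight $\lambda_{i,j}$ is a function of three independent pieces of data:

- the current sites and red indicators of the coordinates $l<i$;
- the target $z_i$;
- the initial data of the coordinates $l>i$.

On the event that $i$ is active and starts at $s_{i,j}$, the weight $\lambda_i$ is the same function, evaluated at the initial sites of the coordinates $l<i$. The third piece has the same law in both cases. We compare the other two.

For coordinate $i$ and a target $z$, the probability of being active, starting at $s_{i,j}$ and choosing $z$ is at most $\tau w_j/(2mB)$. The probability of taking step $(i,j)$ with target $z$ is at least $\tau\sum_{j'\le j}w_{j'}/(16mB)$. By (7), the latter is at least $B/(8e)$ times the former.

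For a coordinate $l<i$, let $\alpha_{l,j'}\le\pi_{l,j'}/2$ be its probability of being active given the initial site $s_{l,j'}$. Define
$$\chi_l(s_{l,j'})=-\frac{\alpha_{l,j'}}{1-\pi_{l,j'}},\qquad\chi_l(z)=\frac{\mathbb P(l\text{ is active},\ z_l=z)}{Q_l(z)}\quad(z\in Z_l),$$
and $\chi_l=0$ elsewhere. After coordinate $l$ is processed, the probability of any site $s$ together with any value of the red indicator is at least $1+\chi_l(s)$ times its initial probability. Indeed, equality holds when the coordinate is not red, and the red probabilities are unchanged.

Put $W_i=\prod_{l<i}(1+\chi_l(\omega_l))$ and $W=\min_iW_i\le1$. These are functions of $\omega$ alone. Taking expectations in (12), using the two comparisons, and then using (11), we obtain
$$32\ge\frac B{8e}\,\mathbb E[WT]\ge cB\Big(\frac14\mathbb E[Wf^2]-\frac1B\Big).$$
Therefore
$$\mathbb E[Wf^2]\le C/B.\t{13}$$

**Removing the density factor.** At the sources, $-1/6\le\chi_l(s_{l,j})\le0$ and $|\chi_l(s_{l,j})|\le8\tau w_j$. At the $B$ targets, $0\le\chi_l\le24\tau$. Since the mass leaving the sources equals the mass reaching the targets,
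$$\mathbb E\chi_l=-\sum_jQ_l(s_{l,j})\frac{\alpha_{l,j}\pi_{l,j}}{1-\pi_{l,j}}\le0.$$
It follows that
$$|\mathbb E\chi_l|+\mathbb E\chi_l^2\le C\tau^2B/m\le C/d,$$
and hence $\mathbb E(1+\chi_l)^{-2}\le1+C/d$. By Jensen's inequality, $\mathbb E(1+\chi_l)^{-1}\ge1$. Thus $(W_i^{-1})_i$ is a submartingale with bounded second moments, and Doob's inequality gives $\mathbb EW^{-1}\le C$. Finally, by Cauchy–Schwarz and (13),
$$(\mathbb Ef)^2\le\mathbb E[Wf^2]\;\mathbb E[W^{-1}]\le C/B.\qquad\square$$

## VIII. Proof of Theorem 4

Every subset of $\{-1,1\}^d$ is the intersection of the cube with its convex hull. On the cube, $\|\cdot\|_{\rm cvx}$ is therefore the total variation distance.

Let $A=96$ and $\eta=A\epsilon/\sqrt d$. For $\sigma\in\{-1,1\}^d$, let $P_\sigma$ be the product distribution with mean $\eta\sigma$. By the Gilbert–Varshamov bound, there are at least $e^{d/8}$ sign vectors at pairwise Hamming distance at least $d/4$.

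For two of them, let $J$ be the set on which they differ, and put $h(x)=\sin\big(d^{-1/2}\sum_{i\in J}\sigma_ix_i\big)$. Then
$$\mathbb E_\sigma h=-\mathbb E_{\sigma'}h=\operatorname{Im}\big(\cos(d^{-1/2})+\mathrm i\,\eta\sin(d^{-1/2})\big)^{|J|}.$$
This complex power has modulus at least $1/2$ and argument in $[A\epsilon/8,\,2A\epsilon]\subseteq[0,1]$. Hence $\mathbb E_\sigma h\ge A\epsilon/32$, and the total variation distance between $P_\sigma$ and $P_{\sigma'}$ is at least $3\epsilon$.

An estimator with error at most $\epsilon$ thus identifies $\sigma$. On the other hand, $D_{KL}(P_\sigma\|P_{\sigma'})\le6A^2\epsilon^2$. Fano's inequality gives
$$\frac{3d}{32}\le6nA^2\epsilon^2+\log2,$$
which proves the claim for $d\ge16$. $\square$
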